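# A Short Proof of the Error Bounds for the Randomized Generalized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Summary.** Saibaba, Hart and van Bloemen Waanders bounded the error of randomized subspace iteration for the generalized singular value decomposition (GSVD). We give a short, self-contained proof of their probabilistic theorem. Both of its bounds follow from one worst-case vector and one principal angle, and the angle is estimated by a one-dimensional integral. No projector inequality, concentration theorem or joint eigenvalue density is needed, and the resulting constant is smaller. The original gap-dependent bound is printed with an incorrect exponent. We prove it with the correct exponent and show that this exponent cannot be raised.

## 1 Introduction

Randomized subspace iteration is a standard way to approximate a large matrix by one of low rank. When the matrix discretizes an operator between function spaces, the error should be measured in the inner products of those spaces. These are given by positive definite matrices $S$ and $T$, and the appropriate factorization is the $(S,T)$-GSVD [2].

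Saibaba, Hart and van Bloemen Waanders [1] adapted the iteration to this setting. Their main theorem [1, Section 4.2] gives two high-probability error bounds. One depends on the ratio $\gamma_k$ of consecutive generalized singular values, and the other does not. Our aim is to prove this theorem with as little machinery as possible.

One correction is necessary. In the arXiv version of [1], the gap-dependent bound after $q$ iterations contains $\gamma_k^{4q+2}$. The argument given there yields $\gamma_k^{4q}$, and the printed inequality is false (Section 3.4). We prove that bound with $\gamma_k^{4q}$, and the gap-independent bound with no such change.

**Previous work.** The proof in [1] follows Halko, Martinsson and Tropp [3]. Its deterministic part uses a block formula for a projector, norm inequalities for positive semidefinite matrices and a power inequality for projectors. Its probabilistic part whitens two correlated Gaussian blocks and compares their covariances by eigenvalue interlacing. It then quotes the expected norm of a Gaussian matrix, Gaussian concentration, and a tail bound for the pseudoinverse. That last bound rests on the joint eigenvalue density of a Wishart matrix [4, 5]. Later analyses of more general sketches [6, 7, 8] keep this structural framework.

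The shortest related argument we know is Liberty's [9], which follows one vector orthogonal to the sketch. It treats the unweighted problem without oversampling, leaves constants unspecified and quotes its random matrix estimates. We borrow its starting point. Our use of Hölder's inequality is the scalar step inside [3, Proposition 8.6].

Exact laws for the largest principal angle of a random subspace, in terms of hypergeometric functions of a matrix argument, are given in [10, 11]. We need only a tail bound, for which we combine two older ideas. The first is to control a least singular value through the distance from one column to the span of the others [12, 13]. The second is to integrate the derivative of an eigenvalue along a rank-one perturbation, as in Wegner estimates and spectral averaging [14, 15]. We have not seen them combined as in Lemma 2.

**Contributions.** First, in Section 3.1, we obtain both deterministic bounds from a single vector. The weight $T$ enters through one norm comparison.

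Second, in Section 3.2, we replace the three quoted Gaussian estimates by one lemma, which we prove from rotational invariance and the chi-squared distribution. This gives the main theorem with a smaller constant, and for every oversampling parameter $p\ge1$ rather than $p\ge 2$.

Third, in Sections 3.3 and 3.4, we deduce the preconditioned theorem of [1] by a change of variables and determine the optimal exponent of $\gamma_k$.

## 2 Background and notation

### 2.1 The GSVD

Let $A\in\mathbb R^{m\times n}$, and let $S\in\mathbb R^{m\times m}$ and $T\in\mathbb R^{n\times n}$ be symmetric positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
$$
\|z\|_T=\sqrt{z^\top Tz},\qquad \|A\|_{T\to S}=\max_{\|z\|_T=1}\|Az\|_S,\qquad \kappa_2(T)=\|T\|\,\|T^{-1}\|.
$$
The ordinary SVD of $S^{1/2}AT^{-1/2}$ gives
$$
A=U\Sigma V^\top T,\qquad U^\top SU=I_m,\qquad V^\top TV=I_n,
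$$
where $\Sigma\in\mathbb R^{m\times n}$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$. Since $VV^\top=T^{-1}$, we have
$$
(TV)(TV)^\top=T. \tag{1}
$$
Fix a target rank $1\le k\le\operatorname{rank}(A)$ and an oversampling parameter $p\ge1$ with $\ell=k+p\le\min\{m,n\}$. Put $\gamma_k=\sigma_{k+1}/\sigma_k$, and split $V=[V_k\ \ V_\perp]$ after column $k$.

### 2.2 Subspace iteration

Given $\Omega\in\mathbb R^{n\times\ell}$ and an integer $q\ge0$, Algorithm 2 of [1] forms $A\Omega$ and then applies $A^\top S$ and $AT^{-1}$ alternately, $q$ times each. A weighted QR factorization follows each product. The output $Q\in\mathbb R^{m\times \ell}$ satisfies $Q^\top SQ=I$, and its range contains the range of
$$
Y=(AT^{-1}A^\top S)^qA\Omega=U(\Sigma\Sigma^\top)^q\Sigma V^\top T\Omega. \tag{2}
$$
Our upper bounds use only these two properties. The error to be estimated is
$$
\eta=\|A-QQ^\top SA\|_{T\to S}.
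$$

### 2.3 The largest principal angle

Let $\mathcal X,\mathcal Y\subset\mathbb R^n$ be subspaces, and let $\Pi$ be the Euclidean orthogonal projector onto $\mathcal Y$. The angle $\theta=\theta(\mathcal X,\mathcal Y)\in[0,\pi/2]$ is defined by
$$
\cos\theta=\min\{\|\Pi z\|:\ z\in\mathcal X,\ \|z\|=1\}.
$$
If $0<\theta<\pi/2$, then equivalently
$$
\cot^2\theta=\min\{\|\Pi z\|^2:\ z\in\mathcal X,\ \|(I-\Pi)z\|=1\}. \tag{3}
$$

## 3 Analysis

We first bound the error in terms of an angle, for an arbitrary $\Omega$ (Section 3.1). We then bound that angle when $\Omega$ is Gaussian (Section 3.2). These two subsections contain the whole proof of the main theorem.

### 3.1 Deterministic analysis

**Theorem 1 (Error in terms of an angle).** *Suppose that $\theta=\theta(\operatorname{range}(TV_k),\operatorname{range}(\Omega))<\pi/2$, and put $\tau=\sqrt{\kappa_2(T)}\,\sec\theta$. Then*
$$
\eta\le\big(1+\gamma_k^{4q}\tau^2\big)^{1/2}\sigma_{k+1}
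\qquad\text{and}\qquad
\eta\le\big(1+\tau^2\big)^{1/(4q+2)}\sigma_{k+1}.
$$

*Proof.* We may assume $\eta>0$.

**Step 1. The worst-case vector.** Choose $z$ with $\|z\|_T=1$ at which the norm $\eta$ is attained, and write $(I-QQ^\top S)Az=\eta\,Ux$. Then $\|x\|=1$ and $Q^\top SUx=0$, so
$$
\eta=(Ux)^\top SAz=x^\top\Sigma V^\top Tz\le\|\Sigma^\top x\|.
$$
We also have $Y^\top SUx=0$. By (2), this says
$$
\Omega^\top TVy=0,\qquad\text{where } y=\Sigma^\top(\Sigma\Sigma^\top)^qx. \tag{4}
$$
The entries of $y$ are $\sigma_j^{2q+1}x_j$, padded with zeros if $n>m$. Split $y$ into its first $k$ entries $y^{(1)}$ and the remainder $y^{(2)}$. Note that $\|y^{(2)}\|\le\sigma_{k+1}^{2q+1}$.

**Step 2. Bounding the leading block.** Let $\Pi$ project onto $\operatorname{range}(\Omega)$. By (4), $\Pi TV_ky^{(1)}=-\Pi TV_\perp y^{(2)}$, and hence
$$
\cos\theta\,\|TV_ky^{(1)}\|\le\|TV_\perp y^{(2)}\|.
$$
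By (1), the extreme singular values of $TV$ have ratio $\sqrt{\kappa_2(T)}$. Therefore
$$
\|y^{(1)}\|\le\tau\|y^{(2)}\|\le\tau\sigma_{k+1}^{2q+1}. \tag{5}
$$

**Step 3. Removing the powers.** We estimate $\eta^2\le\sum_j\sigma_j^2x_j^2$ in two ways. Splitting the sum at $k$ gives
$$
\eta^2\le\sigma_k^{-4q}\|y^{(1)}\|^2+\sigma_{k+1}^2.
$$
Hölder's inequality, with $\sum_jx_j^2\le1$, gives
$$
\eta^{4q+2}\le\sum_j\sigma_j^{4q+2}x_j^2\le\|y^{(1)}\|^2+\sigma_{k+1}^{4q+2}.
$$
Insert (5) into each. ∎

The same vector also gives the deterministic results of [1], although we do not need them. Suppose $\widehat\Omega_1=V_k^\top T\Omega$ has full row rank, and let $\widehat\Omega_2=V_\perp^\top T\Omega$. Then (4) implies $y^{(1)}=-(\widehat\Omega_2\widehat\Omega_1^\dagger)^\top y^{(2)}$. With $\Sigma_\perp$ the trailing block of $\Sigma$, it follows that $\|y^{(1)}\|\le\sigma_{k+1}^{2q}\|\Sigma_\perp\widehat\Omega_2\widehat\Omega_1^\dagger\|$. Step 3 now yields [1, Theorems 1 and 2].

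### 3.2 Probabilistic analysis

From now on, $d=p+1=\ell-k+1\ge2$. Set $a_d=2^{d/2}\Gamma(d/2+1)$. We need one fact about a uniformly random unit vector $u\in\mathbb R^k$:
$$
\mathbb E|u_1|^d\ge\frac{d!}{a_d\,\ell^{d/2}}. \tag{6}
$$
To check it, let $g\in\mathbb R^k$ be standard Gaussian. Its length and direction are independent, so $\mathbb E|u_1|^d=\mathbb E|g_1|^d/\mathbb E\|g\|^d$. The numerator is $2^{d/2}\Gamma(\frac{d+1}2)/\sqrt\pi=d!/a_d$, by the duplication formula. For the denominator, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$
(\mathbb E\|g\|^d)^2\le\mathbb E\|g\|^{2d}=k(k+2)\cdots(k+2d-2)\le(k+d-1)^d=\ell^d.
$$

**Lemma 2 (Angle to a random subspace).** *Let $\mathcal X\subset\mathbb R^n$ be a fixed subspace of dimension $k$, and let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian. Then $\theta=\theta(\mathcal X,\operatorname{range}(\Omega))$ satisfies, for every $t>0$,*
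$$
\mathbb P\{\tan\theta\ge t\}\le\frac1{d!}\left(\frac{\sqrt{\ell(n-k+1)}}{t}\right)^{d}.
$$

*Proof.* If $\ell=n$, then $\theta=0$ almost surely, so assume $\ell<n$. By rotational invariance, we may exchange the roles of the fixed and the random subspace. Thus we replace $\operatorname{range}(\Omega)$ by the span of the first $\ell$ coordinate vectors, and take $\mathcal X=\operatorname{range}(H)$ with $H\in\mathbb R^{n\times k}$ standard Gaussian. Let $G$ consist of the first $\ell$ rows of $H$, and $G'$ of the others. By (3), almost surely
$$
\lambda:=\cot^2\theta=\min\{\|Gv\|^2:\ \|G'v\|=1\}.
$$
Select a minimizer $z$ in (3) by a measurable rule that depends only on $\mathcal X$, for example the lexicographically first one. Write $z=Hv$, so that $v$ attains the minimum above. We estimate
$$
J=\mathbb E\big[\,|v_k|^d\,\mathbf 1\{\lambda\le t^{-2}\}\big]
$$
from both sides.

**Step 1. Lower bound.** Let $h$ be the component of the last column of $H$ orthogonal to the other columns, and let $u=h/\|h\|$. Then $v_k=\langle z,u\rangle/\|h\|$.

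Given the other columns, $h$ is standard Gaussian on a space of dimension $n-k+1$. Hence $\|h\|^2\sim\chi^2_{n-k+1}$ is independent of $(\mathcal X,u)$. Given $\mathcal X$, rotational invariance makes $u$ uniform on the unit sphere of $\mathcal X$.

Both $\lambda$ and $z$ are determined by $\mathcal X$, and $\|z\|\ge1$. Jensen's inequality gives $\mathbb E\|h\|^{-d}\ge(n-k+1)^{-d/2}$. Conditioning on $\mathcal X$ and using (6), we obtain
$$
J\ge\frac{d!}{a_d\,(\ell(n-k+1))^{d/2}}\ \mathbb P\{\lambda\le t^{-2}\}. \tag{7}
$$

**Step 2. Upper bound.** Let $r$ be the component of the last column of $G$ orthogonal to the other columns of $G$. Let $G_0$ be $G$ with $r$ subtracted from its last column. Then $\rho=\|r\|^2\sim\chi_d^2$ is independent of $(G_0,G',r/\|r\|)$. Condition on this triple, so that only $\rho$ remains random. By Pythagoras,
$$
\lambda(\rho)=\min_{\|G'w\|=1}\big(\|G_0w\|^2+\rho\,w_k^2\big).
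$$
As a minimum of nondecreasing affine functions, $\lambda$ is nondecreasing and concave, and so it is differentiable almost everywhere. The affine function belonging to the minimizer $v$ touches $\lambda$ from above at $\rho$. Thus $\lambda'(\rho)=v_k^2$ wherever the derivative exists. Since also $\rho v_k^2\le\lambda$ and $d\ge2$,
$$
\rho^{d/2-1}|v_k|^d=(\rho v_k^2)^{d/2-1}v_k^2\le\lambda^{d/2-1}\lambda'=\tfrac2d\,(\lambda^{d/2})'.
$$
The density of $\rho$ is at most $\frac d2\,\rho^{d/2-1}/a_d$. The conditional expectation of $|v_k|^d\mathbf 1\{\lambda\le t^{-2}\}$ is therefore at most
$$
\frac1{a_d}\int_{\{\rho>0:\ \lambda(\rho)\le t^{-2}\}}(\lambda^{d/2})'\,\mathrm d\rho\le\frac{t^{-d}}{a_d}.
$$
The last inequality holds because the domain is an interval on which $\lambda^{d/2}$ is nondecreasing with values in $[0,t^{-d}]$. Hence $J\le t^{-d}/a_d$, and comparison with (7) proves the lemma. ∎

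For $0<\delta<1$, define
$$
C=\frac{\sqrt{\ell\,(n+p+1)}}{\big(\delta\,(p+1)!\big)^{1/(p+1)}}.
$$
The constant used in [1] is
$$
C_g=\frac{e\sqrt\ell}{p}\left(\frac{2/\delta}{\sqrt{2\pi(p+1)}}\right)^{1/(p+1)}\left(\sqrt{n-k}+\sqrt\ell+\sqrt{2\log\tfrac2\delta}\right).
$$
We have $C<C_g$. This follows from Stirling's bound $d!\ge\sqrt{2\pi d}\,(d/e)^d$ and from
$$
n+p+1=(n-k)+\ell+1\le\big(\sqrt{n-k}+\sqrt\ell\,\big)^2.
$$

**Theorem 3 (Main theorem).** *Let $1\le k\le\operatorname{rank}(A)$, $p\ge1$, $\ell=k+p\le\min\{m,n\}$ and $0<\delta<1$. Let $Q$ be obtained from a standard Gaussian $\Omega\in\mathbb R^{n\times\ell}$ by $q\ge0$ subspace iterations. With probability at least $1-\delta$, both*
$$
\|A-QQ^\top SA\|_{T\to S}\le\big(1+\gamma_k^{4q}\,\kappa_2(T)\,C^2\big)^{1/2}\sigma_{k+1}
$$
*and*
$$
\|A-QQ^\top SA\|_{T\to S}\le\big(1+\kappa_2(T)\,C^2\big)^{1/(4q+2)}\sigma_{k+1}
$$
*hold. In particular, they hold with $C_g$ in place of $C$.*

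*Proof.* Put $K=\sqrt\ell\,(\delta\,d!)^{-1/d}$. Since $d!\le d^d\le\ell^d$, we have $K^2\ell\ge1$. Apply Lemma 2 with $\mathcal X=\operatorname{range}(TV_k)$ and $t=K\sqrt{n-k+1}$. With probability at least $1-\delta$,
$$
\sec^2\theta\le1+K^2(n-k+1)\le K^2(\ell+n-k+1)=C^2.
$$
Now apply Theorem 1. ∎

We add two remarks. First, only one random quantity is estimated, so no union bound is needed and the correlation between $\widehat\Omega_1$ and $\widehat\Omega_2$ plays no role.

Second, Lemma 2 is there to make the proof self-contained. A reader who accepts the Gaussian singular value bounds quoted in [1] can omit it and use $\Omega^\top$ in place of $\Pi$ in Step 2 of Theorem 1. In orthonormal bases, the restrictions of $\Omega^\top$ to $\operatorname{range}(TV_k)$ and $\operatorname{range}(TV_\perp)$ are standard Gaussian matrices. The quoted bounds then give (5) directly, with $\tau=\sqrt{\kappa_2(T)}\,C_g$, for $p\geq 2$.

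### 3.3 Using a preconditioner

The preconditioned theorem of [1, Section 4.3] needs no separate analysis.

**Corollary 4.** *Let $L\in\mathbb R^{n\times n}$ be invertible, and let $\Omega=LG$ with $G\in\mathbb R^{n\times\ell}$ standard Gaussian. Then Theorem 3 holds with $\kappa_2(L^\top TL)$ in place of $\kappa_2(T)$.*

*Proof.* Replace $(A,T,\Omega,V)$ by $(AL,\ L^\top TL,\ G,\ L^{-1}V)$. This leaves $\Sigma$, the sketch $Y$ and the error $\eta$ unchanged. ∎

### 3.4 The exponent in the gap-dependent bound

The following example shows that no exponent larger than $4q$ is possible in Theorem 3. In particular, it rules out the exponent $4q+2$ printed in [1].

**Proposition 5.** *Fix $k,p\ge1$, $q\ge0$ and $m=n>\ell$. Take $S=T=I$ and $A=\operatorname{diag}(\gamma^{-1}I_k,\ I_{n-k})$ with $0<\gamma<1$, so that $\gamma_k=\gamma$ and $\sigma_{k+1}=1$. Let $\Omega$ be standard Gaussian. For every $b>4q$ and every $c>0$,*
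$$
\mathbb P\{\eta^2\le1+c\,\gamma^b\}\longrightarrow0\qquad\text{as }\gamma\to0.
$$

*Proof.* Almost surely, $Y=A^{2q+1}\Omega$ has rank $\ell$, so $\operatorname{range}(Q)=\operatorname{range}(Y)$. Let $y$ be the normalized projection of the first coordinate vector onto $\ker\Omega^\top$. This vector does not depend on $\gamma$, and its leading block $y^{(1)}\in\mathbb R^k$ is almost surely nonzero.

The vector $x=A^{-(2q+1)}y$ is orthogonal to $\operatorname{range}(Q)$ and has $\|x\|\le1$. Hence
$$
\eta^2\ge\frac{\|Ax\|^2}{\|x\|^2}=1+\frac{\gamma^{4q}(1-\gamma^2)\|y^{(1)}\|^2}{\|x\|^2}\ge1+\gamma^{4q}(1-\gamma^2)\|y^{(1)}\|^2.
$$
The event in the statement therefore forces $(1-\gamma^2)\|y^{(1)}\|^2\le c\,\gamma^{b-4q}$, and the probability of this tends to zero. ∎

## 4 Conclusions and Future Directions

The error bounds for the randomized GSVD rest on two observations. The worst-case vector is orthogonal to the sketch, which reduces both bounds to a single angle. The squared cotangent of that angle is a concave function of one chi-squared variable, which reduces its tail to the integral of a derivative. Together they give the gap-independent bound of [1] and the corrected gap-dependent bound, each with a smaller constant.

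Step 2 of Theorem 1 uses only the extreme eigenvalues of $T$, and Step 1 uses only the largest trailing singular value. It would be useful to know whether an equally short argument can exploit the full spectrum of $T$, or the decay of the $\sigma_j$ beyond index $k$.
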